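\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,cite}
\usepackage{algorithm,algorithmic}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{{\mathbf{dist}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathsf{R}}
\DeclareMathOperator*{\Min}{minimize\quad}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The limits of adaptive step-sizes for linearized Bregman iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a constant step-size, the linearized Bregman iterations reduce a smooth convex inner objective at the rate $1/N$ for every strongly convex regularizer. We study how far adaptive nonnegative step-sizes can improve this rate, in the worst case over all dimensions. For the sparse regularizer $\lambda\|x\|_1+\frac12\|x\|^2$ they gain at most a constant factor: for each $N$ we construct one feasible system of linear inequalities on which every step-size sequence, even one chosen with hindsight, leaves an error of order at least $1/N$. For regularizers that are also smooth, with a known condition number $\kappa$, we give a rule that is asymptotically faster than $1/N$. For each fixed $\kappa>1$, we prove a lower bound of the same form for all deterministic rules that see only values and gradients at the iterates. The optimal rate of such rules, in the worst case over both the objective and the regularizer, is
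$N^{-1-\exp(-\Theta(\sqrt{\ln\ln N}))}$.
\end{abstract}

\section{Introduction}

The linearized Bregman iterations (LBreI) were introduced in \cite{yin2008} to compute sparse solutions of linear systems. Dai, Deng and Zhang \cite{ddz} study them through the bilevel problem
\begin{equation}\label{bilevel}
\Min \omega(x),\quad \mbox{subject to}\quad x\in \overline X:=\arg\min f,
\end{equation}
where the regularizer $\omega$ is $\mu$-strongly convex and $f$ is convex with an $L$-Lipschitz gradient. From $x_0$ and $x_0^*\in\partial\omega(x_0)$, the method computes
\begin{equation}\label{LB}
x_{k+1}^*=x_k^*-t_k\nabla f(x_k),\qquad x_{k+1}=\nabla\omega^*(x_{k+1}^*),
\end{equation}
which is a form of mirror descent \cite{ny}. Let $\bar f=\min f$, and let $D_0$ be the Bregman distance from $x_0$ to $\overline X$. For $t_k=\mu/L$, Theorem 4.3 of \cite{ddz} gives
\begin{equation}\label{base}
f(x_N)-\bar f\le \frac{LD_0}{\mu N}.
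\end{equation}
The same theorem treats step-sizes below $2\mu/L$ under the extra hypothesis that $\omega$ is smooth.

Much of the work on LBreI aims at doing better through the choice of $t_k$. Kicking \cite{kick} merges many stagnant steps into one. The interpretation of LBreI as dual gradient descent \cite{yin2010} leads to line searches and Barzilai--Borwein steps. The dynamic and exact step-sizes of \cite{lorenz2014,ddz} come from cutting halfspaces, and they also apply to feasibility problems, where $f(x)=\frac12\dist^2(Ax,Q)$. All these rules are adaptive, and they can be far faster in experiments than the constant step-size.

For $\omega=\frac12\|\cdot\|^2$, the scheme \eqref{LB} is gradient descent, and long steps provably help. The silver schedule of Altschuler and Parrilo \cite{silver} has the rate $N^{-\log_2(1+\sqrt2)}\approx N^{-1.27}$. This rate extends to the squared gradient norm \cite{gsw} and to the proximal gradient method \cite{bok}. Following the lower bound of Ma and Chen \cite{ma}, it was shown to be optimal among predetermined schedules \cite{ye,jeong}, while a recent preprint \cite{adaptive} reports that adaptive steps improve on it. By \cite{yin2010,gsw}, LBreI also attains the silver rate on consistent linear \emph{equations}. None of these results covers the general model \eqref{bilevel}, so we ask:
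\begin{quote}
\textit{How much can the rate \eqref{base} be improved by choosing the step-sizes adaptively?}
\end{quote}

The answer depends on the smoothness of $\omega$. Our contributions are listed below. Throughout, step-sizes are nonnegative, the horizon $N$ is given, and the dimension may depend on $N$.

\begin{itemize}
\item Suppose that $\nabla\omega$ is $\nu$-Lipschitz, and put $\kappa=\nu/\mu$. We construct a rule that uses only $N,L,\mu,\nu$ and the values $f(x_k)$. For large $N$, it improves \eqref{base} by the factor $N^{\exp(-C\sqrt{\ln\ln N})}$, where $C$ depends only on $\kappa$ (Theorem \ref{upper}).

\item For every fixed $\kappa>1$, this factor is optimal up to the value of $C$ among deterministic rules that see only values and gradients at the iterates (Theorem \ref{lower}). The worst case here is over both $f$ and $\omega$. In this model, no exponent larger than one survives when the condition number exceeds one.

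\item For $\omega(x)=\lambda\|x\|_1+\frac12\|x\|^2$, we construct for each $N$ a single system of linear inequalities on which \eqref{base} is tight, up to an absolute constant, for \emph{all} step-size sequences at once (Theorem \ref{sparse}). This covers the rules mentioned above, randomized rules, and rules with full knowledge of the problem.
\end{itemize}

Lower bounds of order $1/N$ are known for Bregman methods when $f$ is only smooth \emph{relative} to $\omega$ \cite{dragomir}; see also \cite{entropy}. Those are limits on the information available to any method. They do not apply to \eqref{bilevel}, where methods with momentum reduce $f$ at the rate $1/N^2$ \cite{nesterov}.

We borrow several ideas. Joining two schedules by a long step is the basic construction of \cite{silver,zj}. Selecting long steps as checkpoints that activate new coordinates comes from \cite{ma}. The use of one-sided Huber functions for this purpose comes from the later work reviewed in \cite[Section 2.2]{ye}. Resisting oracles are due to \cite{ny}, and adversarial regularizers appear in \cite{dragomir}. The new ingredients are a multiscale search for a point where a long step is safe, a construction showing that the loss in this search is unavoidable, and a weighted sum of problems that is hard for every step-size sequence.

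Section \ref{sec:pre} collects the tools. Section \ref{sec:alg} formulates the problem and presents the step-size rule. Section \ref{sec:conv} proves the three theorems.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $r_+=\max\{r,0\}$, and $\mathcal S_\lambda(r)=\mathrm{sign}(r)(|r|-\lambda)_+$. The last two act componentwise on vectors. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. For step-sizes $t_0,\dots,t_{N-1}\ge0$ and $s>0$, put
$$\Sigma(s):=\sum_{k:\,t_k<s}t_k,\qquad m(s):=\#\{k:t_k\ge s\}.$$
Given a threshold $\theta$, the $m=m(\theta)$ steps with $t_k\ge\theta$ are called \emph{checkpoints}. They divide the other steps into $m+1$ possibly empty \emph{gaps}, with the $j$th gap preceding the $j$th checkpoint. We write $S_j$ for the sum of the step-sizes in the $j$th gap, so that $\sum_jS_j=\Sigma(\theta)$.

\subsection{Convex analysis tools}
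A closed proper convex function is $\mu$-strongly convex if and only if its conjugate is $1/\mu$-smooth. We also use the following interpolation theorem.

\begin{lemma}[\cite{thg}, Theorem 4]\label{interp}
Let $M>0$, and let finitely many triples $(z_k,v_k,\phi_k)\in\RR^n\times\RR^n\times\RR$ satisfy
$$\phi_l-\phi_k-\langle v_k,z_l-z_k\rangle\ge\frac1{2M}\|v_l-v_k\|^2\quad\mbox{for all }k,l.$$
Then some convex $M$-smooth function $\phi$ on $\RR^n$ has $\phi(z_k)=\phi_k$ and $\nabla\phi(z_k)=v_k$ for all $k$.
\end{lemma}

\subsection{Bregman distance tools}
For $x^*\in\partial\omega(x)$, let $D_\omega^{x^*}(y,x)=\omega(y)-\omega(x)-\langle x^*,y-x\rangle$. Thus $D_0=\inf_{y\in\overline X}D_\omega^{x_0^*}(y,x_0)$. When $\omega$ is $\mu$-strongly convex and $\nu$-smooth, we write $x^*=\nabla\omega(x)$ and $D(y,x)=D_\omega^{x^*}(y,x)$. The following facts are standard:
\begin{gather}
D(y,u)-D(y,v)-D(v,u)=\langle v^*-u^*,y-v\rangle,\label{three}\\
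\frac\mu2\|u-v\|^2\le D(u,v)\le\frac\nu2\|u-v\|^2,\qquad
\frac1{2\nu}\|u^*-v^*\|^2\le D(u,v)\le\frac1{2\mu}\|u^*-v^*\|^2.\label{compare}
\end{gather}

\section{The proposed step-size rule}\label{sec:alg}

\subsection{The problem formulation}
In this section $\omega$ is $\mu$-strongly convex and $\nu$-smooth, $f$ is convex and $L$-smooth, and $\overline X\ne\emptyset$.

\begin{definition}\label{rule}
Given $N,L,\mu,\nu$, a \emph{first-order rule} chooses each $t_k\ge0$ as a deterministic function of
$$\big(x_i,\ x_i^*,\ f(x_i),\ \nabla f(x_i),\ \omega(x_i)\big)_{0\le i\le k}.$$
The optimal worst-case error is
$$\mathcal E_N(\kappa):=\inf_{\mathrm{rules}}\ \sup\ \frac{\mu\,(f(x_N)-\bar f)}{LD_0},$$
where the supremum is over all dimensions, all $f$ and $\omega$ as above, and all $x_0\notin\overline X$.
\end{definition}

No continuity is required of a rule. Replacing $(f,\omega,t_k)$ by $(af,b\omega,bt_k/a)$ with $a,b>0$ does not change $x_k$. Hence $\mathcal E_N$ depends on $L,\mu,\nu$ only through $\kappa=\nu/\mu$. For the rest of this section we take $L=\mu=1$ and $\nu=\kappa$.

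\subsection{Sketch of idea}
The usual proof of \eqref{base} discards a nonnegative term whenever $f$ decreases. We save this term and spend it on a long step. The cost of that step is proportional to the squared gradient at its starting point, whereas the savings reflect the \emph{average} decrease of $f$ over many earlier steps. We therefore need to pass from a small average decrease to a small gradient.

Unit steps would find such a point, but their number would cancel the gain. Instead, we search in stages, using shorter and shorter accelerated routines and ending with unit steps. Each stage loses a factor $8\kappa$. The lengths of the routines can fall doubly exponentially, so very few stages are needed.

\subsection{Descent lemmas}
A \emph{run} is a finite sequence of consecutive steps of \eqref{LB}, and its \emph{length} is the sum of its step-sizes. A run from $u$ to $v$ of length $S>0$ has \emph{slope} $\beta=(f(u)-f(v))/S$. It is \emph{certified with surplus} $\sigma\ge0$ if
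\begin{equation}\label{cert}
S\big(f(v)-f(y)\big)+D(y,v)+\sigma\le D(y,u)\quad\mbox{for all }y\in\RR^n.
\end{equation}
We call it \emph{certified} if this holds with $\sigma=0$. For a certified run, $y=u$ gives $D(u,v)\le S^2\beta$. By \eqref{compare},
\begin{equation}\label{move}
\beta\ge0,\qquad \|u-v\|\le S\sqrt{2\beta},\qquad \|u^*-v^*\|\le S\sqrt{2\kappa\beta}.
\end{equation}

\begin{lemma}[Unit step]\label{unit}
A step of size one from $u$ to $v$ is certified. If its slope is $\beta$, then $\|\nabla f(v)\|^2\le8\kappa\beta$.
\end{lemma}
\begin{proof}
Let $g=\nabla f(u)=u^*-v^*$. By \eqref{three}, \eqref{compare}, convexity and smoothness,
\begin{align*}
D(y,u)-D(y,v)&=\langle g,v-y\rangle+D(v,u)\\
&\ge f(u)-f(y)+\langle g,v-u\rangle+\tfrac12\|v-u\|^2\ge f(v)-f(y).
\end{align*}
By \eqref{move}, $\|\nabla f(v)\|\le\|g\|+\|v-u\|\le2\sqrt{2\kappa\beta}$.
\end{proof}

\begin{lemma}[Consecutive runs]\label{concat}
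Let a run from $u$ to $v$, of length $S$ and slope $\beta$, be certified with surplus $\sigma$. Let it be followed by a certified run from $v$ to $w$ of length $S'$ and slope $\beta'$.
\begin{enumerate}
\item[(i)] The combined run is certified with surplus $\sigma+SS'\beta'$.
\item[(ii)] If $S'\ge S$, then $\beta'\le8\kappa\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), add the two inequalities \eqref{cert} and use $f(v)=f(w)+S'\beta'$. For (ii), take $y=w$ in \eqref{cert} for the first run. Using \eqref{three} and \eqref{move}, we get
\begin{align*}
SS'\beta'&\le D(w,u)-D(w,v)=\langle v^*-u^*,w-u\rangle-D(u,v)\\
&\le S\sqrt{2\kappa\beta}\,\big(S\sqrt{2\beta}+S'\sqrt{2\beta'}\big).
\end{align*}
Since $S\le S'$ and $\kappa\ge1$, this gives $\beta'\le2\kappa\beta+2\sqrt{\kappa\beta\beta'}\le4\kappa\beta+\beta'/2$.
\end{proof}

\begin{lemma}[Long step]\label{long}
Let a run from $u$ to $v$ of length $S$ be certified with surplus $\sigma$. Let it be followed by one step of size $T$, and then by a certified run of length $S'$. The combined run is certified if
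$$\frac{S+T+S'}{S'}\cdot\frac{T^2}2\|\nabla f(v)\|^2\le\sigma.$$
\end{lemma}
\begin{proof}
Let the step of size $T$ end at $v^+$ and the last run at $w$. Put $E=D(v,v^+)$, so that $E\le\frac12T^2\|\nabla f(v)\|^2$ by \eqref{compare}. By \eqref{three} and convexity,
$$D(y,v^+)-D(y,v)-E=T\langle\nabla f(v),y-v\rangle\le T\big(f(y)-f(v)\big).$$
Adding \eqref{cert} for the first and last runs yields
$$(S+T)\big(f(v)-f(y)\big)+S'\big(f(w)-f(y)\big)+D(y,w)\le D(y,u)-\sigma+E.$$
Taking $y=v$ in \eqref{cert} for the last run gives $f(w)\le f(v)+E/S'$. Hence
$$(S+T+S')\big(f(w)-f(y)\big)+D(y,w)\le D(y,u)-\sigma+\frac{S+T+S'}{S'}E,$$
which proves the claim.
\end{proof}

\subsection{Iterate scheme}
Fix an integer $J\ge1$ and set
\begin{equation}\label{param}
M=\big\lceil40(8\kappa)^{J+1}\big\rceil,\qquad\Gamma=2M+5,\qquad\Lambda=2M+6.
\end{equation}
The routine $\R_0$ takes one step of size one. Algorithm \ref{alg} defines the other routines. Each call starts at the current iterate, and no step is ever undone.

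\begin{algorithm}[htb]
\caption{The routine $\R_{i+1}$, for $0\le i\le\Gamma^J$}\label{alg}
\begin{algorithmic}[1]
\STATE Call $\R_i$ a total of $M+1$ times. Let $\beta$ be the slope of the last call.
\STATE Put $d_0=0$ and $d_q=\min\{i,\Gamma^q\}$ for $1\le q\le J$.
\FOR{each $q=1,\dots,J$ with $d_{q-1}<i$}
\STATE Call $\R_{i-d_q}$ repeatedly, and stop after the first call whose slope is at most $(8\kappa)^q\beta$.
\ENDFOR
\STATE Let $S$ be the total length of the calls above. Take one step of size $T=(M+6)\Lambda^i-S$.
\STATE Call $\R_i$ a total of $M$ times.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{routine}
For $0\le i\le\Gamma^J+1$ and every starting point, $\R_i$ produces a certified run of length $\Lambda^i$. It takes at most $\Gamma^i$ steps, all of positive size.
\end{lemma}
\begin{proof}
Lemma \ref{unit} covers $\R_0$. Suppose that the statement holds up to $i$, and consider $\R_{i+1}$.

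The call just before stage $q$ of the loop has length $\Lambda^{i-d_{q-1}}$ and slope at most $(8\kappa)^{q-1}\beta$. A sequence of $\Lambda^{d_q-d_{q-1}}$ calls of $\R_{i-d_q}$ is a certified run of the same length. By Lemma \ref{concat}(ii), the mean of their slopes is at most $(8\kappa)^q\beta$. So stage $q$ stops within this many calls.

The executed stages have distinct values of $d_{q-1}$, so their total length is at most $2\Lambda^i$. Therefore $3\Lambda^i\le T\le5\Lambda^i$. The whole run has length $(2M+6)\Lambda^i=\Lambda^{i+1}$.

Since $d_J=i$, the last call before the long step is a unit step of slope at most $(8\kappa)^J\beta$. Its endpoint $v$ satisfies $\|\nabla f(v)\|^2\le(8\kappa)^{J+1}\beta$ by Lemma \ref{unit}. Apply Lemma \ref{concat}(i) to the first $M$ calls and the next call, and then to the calls in the loop. It shows that the run up to $v$ is certified with surplus $M\Lambda^{2i}\beta$. As $\Lambda/M\le3$,
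$$\frac\Lambda M\cdot\frac{T^2}2\|\nabla f(v)\|^2\le\frac{75}2(8\kappa)^{J+1}\Lambda^{2i}\beta\le M\Lambda^{2i}\beta.$$
Lemma \ref{long} now shows that the whole run is certified.

Finally, the number of steps in stage $q$ is at most
$$\Lambda^{d_q-d_{q-1}}\Gamma^{i-d_q}=\Gamma^i(1+1/\Gamma)^{d_q}\Lambda^{-d_{q-1}}\le\Gamma^ie^{\Gamma^{q-1}}\Lambda^{-d_{q-1}}.$$
This bound is $e\Gamma^i$ for $q=1$, and $\Gamma^i(e/\Lambda)^{\Gamma^{q-1}}$ for an executed stage $q\ge2$. The sum is at most $3\Gamma^i$. Hence $\R_{i+1}$ takes at most $(2M+4)\Gamma^i+1\le\Gamma^{i+1}$ steps.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{Acceleration for smooth regularizers}

\begin{theorem}[Accelerated rate]\label{upper}
Let $\omega$ be $\mu$-strongly convex and $\nu$-smooth, and let $f$ be convex and $L$-smooth with $\overline X\neq\emptyset$. For $N\ge3$, take $J=\lceil\sqrt{\ln\ln N}\rceil$ and $\kappa=\nu/\mu$ in \eqref{param}. There is a first-order rule, using only $N,L,\mu,\nu$ and the values $f(x_k)$, such that
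\begin{equation}\label{rate}
f(x_N)-\bar f\le\frac{4LD_0}{\mu}\,N^{-1-1/(2\Gamma\ln\Gamma)}.
\end{equation}
In particular, $\mathcal E_N(\kappa)\le N^{-1-\exp(-3\ln(8\kappa)\sqrt{\ln\ln N})}$ for fixed $\kappa$ and all sufficiently large $N$.
\end{theorem}
\begin{proof}
Normalize $L=\mu=1$ and let $i=\lfloor\log_\Gamma N\rfloor$. Since $\Gamma\ge e^J$, we have $\Gamma^J\ge\ln N\ge i$. Call $\R_i$ a total of $\lfloor N/\Gamma^i\rfloor$ times, and use unit steps for the remaining iterations. The resulting run is certified, and its length is at least
$$\frac N2\Big(1+\frac1\Gamma\Big)^i\ge\frac N4\Big(1+\frac1\Gamma\Big)^{\log_\Gamma N}\ge\frac14N^{1+1/(2\Gamma\ln\Gamma)}.$$
Taking the infimum over $y\in\overline X$ in \eqref{cert} proves \eqref{rate}.

For the last assertion, note that $\Gamma\le(8\kappa)^{J+4}$ and $1/(2\Gamma\ln\Gamma)\ge2\Gamma^{-2}$. For large $N$ we thus have $\Gamma^{-2}\ge\exp(-3\ln(8\kappa)\sqrt{\ln\ln N})$ and $N^{\Gamma^{-2}}\ge4$.
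\end{proof}

For example, the theorem applies to the feasibility and noise models of \cite{lorenz2014,ddz} when $\|x\|_1$ is replaced by its Huber smoothing.

\subsection{A matching lower bound}
We first show that certain perturbed gradient trajectories are exact trajectories of \eqref{LB}.

\begin{lemma}\label{kernel}
Let $0<\eps<1/3$. Let $z_0,\dots,z_N\in\RR^n$ be componentwise nonincreasing, and let $w_0,\dots,w_N\in\RR^n$ be componentwise nondecreasing. Suppose that
\begin{equation}\label{chord}
\|w_l-w_k\|\le\eps\|z_l-z_k\|\quad\mbox{for all }k,l.
\end{equation}
Put $x_k=z_k+w_k$ and $\chi_k=\sum_{i<k}\langle w_i,z_{i+1}-z_i\rangle$. Then there is a $\frac1{1+13\eps}$-strongly convex and $\frac1{1-3\eps}$-smooth function $\omega$ such that, for all $k$,
\begin{equation}\label{values}
\nabla\omega(x_k)=z_k,\qquad\omega(x_k)=\langle z_k,x_k\rangle-\tfrac12\|z_k\|^2-\chi_k.
\end{equation}
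\end{lemma}
\begin{proof}
For $k<l$ and $j\in\{k,l\}$, monotonicity gives
$$\big|\chi_l-\chi_k-\langle w_j,z_l-z_k\rangle\big|=\Big|\sum_{i=k}^{l-1}\langle w_i-w_j,z_{i+1}-z_i\rangle\Big|\le\langle w_l-w_k,z_k-z_l\rangle\le\eps\|z_l-z_k\|^2.$$
Let $\phi_k=\chi_k+\frac{3\eps}2\|z_k\|^2$ and $v_k=w_k+3\eps z_k$. Then, for all $k,l$,
$$\phi_l-\phi_k-\langle v_k,z_l-z_k\rangle\ge\frac\eps2\|z_l-z_k\|^2\ge\frac1{32\eps}\|v_l-v_k\|^2.$$
Lemma \ref{interp} provides a convex $16\eps$-smooth interpolant $\phi$. The function $\psi=\phi+\frac{1-3\eps}2\|\cdot\|^2$ is $(1-3\eps)$-strongly convex and $(1+13\eps)$-smooth. It satisfies $\nabla\psi(z_k)=x_k$ and $\psi(z_k)=\chi_k+\frac12\|z_k\|^2$. Take $\omega=\psi^*$.
\end{proof}

The idea of the lower bound is that a fast rule can spend only a small part of its total length on short steps. This allows us to keep many gradient components active together, although only one of them is held in place at any step. Each checkpoint then acts on a large gradient and creates a large new error.

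\begin{theorem}[Lower bound for first-order rules]\label{lower}
Fix $\kappa>1$ and let $\eps=(\kappa-1)/(3\kappa+13)$. For all sufficiently large $N$,
$$\mathcal E_N(\kappa)\ge N^{-1-\exp(-\frac{\eps}{20}\sqrt{\ln\ln N})}.$$
\end{theorem}
\begin{proof}
By scaling, take $L=1$, $\mu=1/(1+13\eps)$ and $\nu=1/(1-3\eps)$. Fix a first-order rule. The parameters below are unrelated to those of Section \ref{sec:alg}.

\medskip\noindent\emph{Step 1: parameters.}
Let $\alpha=1/\lceil\exp(\frac\eps{10}\sqrt{\ln\ln N})\rceil$, and let $J$ be the least integer for which $B:=(1+\eps^2/4)^{J/2}\ge\alpha^{-4}$. Put $H=8(J+1)/\alpha$ and $V=2N^{1+3\alpha}$. Let $d_0=0$ and $\rho_0=1$, and for $1\le q\le J$ define
$$d_q=(2/\alpha)^{q+1},\qquad\rho_q=\frac\eps2\Big(\sum_{i<q}\rho_i^2\Big)^{1/2}.$$
Then $\sum_{q\le J}\rho_q^2=B^2$, $B\le2\alpha^{-4}$ and $J\le1+40\eps^{-2}\ln(1/\alpha)$. In particular $d_J\le(\ln N)^{0.4+o(1)}$, whereas $\log_2(\alpha N^\alpha/4)=(\ln N)^{1-o(1)}$. For large $N$ we therefore have
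\begin{equation}\label{largeN}
\alpha\le\tfrac13,\qquad2^{d_J}\le\tfrac14\alpha N^\alpha,\qquad2JBH\,2^{-4/\alpha}\le\tfrac\eps2,\qquad\eps\sqrt B\ge256H.
\end{equation}

Let $\Theta$ be the set of powers of two in $[\alpha N^\alpha/4,\,2N^2]$, so that $|\Theta|\le3\log_2N$. For $\theta\in\Theta$ and $0\le q\le J$, set
$$s_q=\theta\,2^{-d_q},\qquad\ell_q=H\theta\,2^{-\alpha d_q}.$$
The $s_q$ are powers of two, and $\ell_q\ge s_q\ge1$. Since $\alpha d_{q+1}-d_q\ge4/\alpha$, \eqref{largeN} gives
\begin{equation}\label{cheap}
\sum_{i=q+1}^J\rho_i(1+\ell_i)\le2JB\ell_{q+1}\le\frac\eps2s_q\qquad(0\le q<J).
\end{equation}

\medskip\noindent\emph{Step 2: the trajectory.}
For a \emph{cap} $\gamma>0$, define $h_\gamma$ by $h_\gamma(0)=0$ and $h_\gamma'(r)=\min\{r_+,\gamma\}$. The objective will be $f(x)=\sum_ah_{\gamma_a}(x^{(a)})$, summed over the coordinates $a$. It is convex and $1$-smooth, with $\bar f=0$ and $0\in\overline X$. We construct a trajectory
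$$x_{k+1}=x_k-t_k\nabla f(x_k)+p_k,$$
where the \emph{push} $p_k\ge0$ is chosen after the rule has announced $t_k$.

An unused coordinate equals zero, so its cap affects neither $f(x_k)$ nor $\nabla f(x_k)$. To \emph{launch} a coordinate with value $v>0$ and lifetime $\ell$ means to take an unused coordinate, give it the cap $v/(1+\ell)$, and push it by $v$. Without further pushes, its gradient component equals its cap as long as the sum of the later step-sizes is at most $\ell$. Coordinates that are never launched receive the cap one.

A \emph{package} of amplitude $\xi>0$ consists of the following coordinates:
\begin{itemize}
\item for each $q=0,\dots,J$, a coordinate of \emph{level} $q$, with lifetime $\ell_q$ and cap $\rho_q\gamma$, where $\gamma=\xi/(1+\ell_0)$;
\item for each $i=1,\dots,N$, a \emph{reserve} with value $2^{-i}\xi$ and lifetime $2^i\ell_0$;
\item one \emph{terminal} coordinate with value $\xi$ and lifetime $2V$.
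\end{itemize}
By \eqref{cheap} with $q=0$, the values in a package add up to at most $4\xi$.

We use a separate block of $(N+1)(N+J+2)$ coordinates for each $\theta\in\Theta$. In $x_0$, each block holds one package of amplitude one and is otherwise zero. Consider one block, with checkpoints and gaps defined by its $\theta$, and let $g_k$ be its part of $\nabla f(x_k)$. The most recently launched coordinate of each level is called \emph{current}. A gap, or an initial part of a gap, is \emph{good} if for every $q=0,\dots,J$ its steps smaller than $s_q$ add up to at most $\ell_q$. The pushes in this block are as follows.
\begin{enumerate}
\item[(a)] If $t_k\ge\theta$, launch a package of amplitude $\eps\theta\|g_k\|/8$.
\item[(b)] Suppose that $s_q\le t_k<s_{q-1}$ for some $1\le q\le J$, and that the part of the gap before step $k$ is good. Then \emph{hold} the current coordinate of level $q$ by pushing it by $t_k$ times its cap. For each $i>q$, also launch a new coordinate of level $i$, with lifetime $\ell_i$ and the same cap as the one it replaces.
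\item[(c)] In all other cases, push nothing.
\end{enumerate}
The amplitude in (a) is positive, since the last reserve outlives every gap.

While the elapsed part of a gap is good, every current coordinate has gradient component equal to its cap. This follows by induction on $k$. Indeed, since the launch of the current coordinate of level $q$, each step either held it, leaving its value unchanged, or was smaller than $s_q$. The latter steps add up to at most its lifetime $\ell_q$.

\medskip\noindent\emph{Step 3: the regularizer.}
Put $z_k=x_0-\sum_{i<k}t_i\nabla f(x_i)$ and $w_k=\sum_{i<k}p_i$. These sequences have the monotonicity required in Lemma \ref{kernel}, and $x_k=z_k+w_k$. It suffices to check \eqref{chord} in one block. Fix an interval $I$ of steps and let $G=\sum_{k\in I}t_kg_k$.

The launches at step $k$ have norm at most $\frac\eps2t_k\|g_k\|$. In case (a) this follows from the bound $4\xi$. In case (b) it follows from \eqref{cheap}, because $t_k\ge s_q$ and $\|g_k\|\ge\gamma$. Launches at different steps are orthogonal, and $g_k\ge0$. So the sum of the launches in $I$ has squared norm at most
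$$\frac{\eps^2}4\sum_{k\in I}t_k^2\|g_k\|^2\le\frac{\eps^2}4\|G\|^2.$$

Next, let $\tau_b$ be the total length of the steps in $I$ at which coordinate $b$ is held. The current coordinates of lower levels do not change while $b$ is current. Write $a\prec b$ if $a$ is one of them. For $b$ of positive level, the definition of $\rho_q$ gives $\sum_{a\prec b}\gamma_a^2=4\gamma_b^2/\eps^2$. Whenever $b$ is held, each $a\prec b$ has gradient component $\gamma_a$. Since at most one coordinate is held per step,
$$\|G\|^2\ge\sum_a\gamma_a^2\Big(\sum_{b:\,a\prec b}\tau_b\Big)^2\ge\sum_b\tau_b^2\sum_{a\prec b}\gamma_a^2=\frac4{\eps^2}\sum_b\gamma_b^2\tau_b^2.$$
Thus the sum of the holding pushes also has norm at most $\frac\eps2\|G\|$. This proves \eqref{chord}.

At time $k$ we report to the rule $x_k$, $x_k^*=z_k$, $f(x_k)$, $\nabla f(x_k)$, and the value of $\omega(x_k)$ in \eqref{values}. All of these are determined by $t_0,\dots,t_{k-1}$. After $N$ steps, Lemma \ref{kernel} gives an admissible $\omega$ that agrees with every report. Since the rule is deterministic, it produces exactly this trajectory on the fixed problem $(f,\omega,x_0)$. Moreover,
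\begin{equation}\label{D0}
D_0\le D(0,x_0)\le\frac\nu2\cdot16|\Theta|\le24\nu\log_2N.
\end{equation}

\medskip\noindent\emph{Step 4: choice of a block.}
Let $\theta\le2N^2$ be the largest power of two such that
\begin{equation}\label{light}
\Sigma(s)\le N^{1+\alpha}s^\alpha\quad\mbox{for }s=1,2,4,\dots,\theta.
\end{equation}
It exists because $\Sigma(1)\le N$, and it satisfies $\Sigma(\theta)\le V$. Let $m=m(\theta)$. If $\theta\le N^2$, the inequality in \eqref{light} fails at $2\theta$, and so
$$2\theta m\ge\Sigma(2\theta)-\Sigma(\theta)\ge(2^\alpha-1)N^{1+\alpha}\theta^\alpha.$$
This gives
\begin{equation}\label{many}
N^{1+\alpha}\theta^\alpha\le4\theta m/\alpha,
\end{equation}
and $m\le N$ then implies $\theta\ge\alpha N^\alpha/4$. If $\theta>N^2$, then \eqref{many} holds whenever $m\ge1$, because $\alpha\le1/3$. In both cases $\theta\in\Theta$. We examine its block.

\medskip\noindent\emph{Step 5: the final error.}
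Let $\xi_0=1,\xi_1,\dots,\xi_m$ be the successive package amplitudes. We claim that $\xi_m\ge1$, and may assume $m\ge1$. By \eqref{light} and \eqref{many},
$$\Sigma(s_q)\le\frac{m\ell_q}{2(J+1)}\qquad(0\le q\le J).$$
Consequently at least half of the first $m$ gaps are good. The case $q=0$ and the inequality of arithmetic and geometric means also give $\prod_{j\le m}(1+S_j/\ell_0)\le2^m$.

Let step $k$ be the $j$th checkpoint, and take the least $i\ge1$ with $2^i\ell_0\ge S_j$. Then $i\le N$ and $2^i\le2(1+S_j/\ell_0)$. The $i$th reserve gives
$$\|g_k\|\ge\frac{2^{-i}\xi_{j-1}}{1+2^i\ell_0}\ge\frac{\xi_{j-1}}{8\ell_0(1+S_j/\ell_0)^2}.$$
If the $j$th gap is good, the current coordinates give $\|g_k\|\ge B\xi_{j-1}/(1+\ell_0)$, so the last bound can be multiplied by $B$. Since $\xi_j=\eps\theta\|g_k\|/8$ and $\ell_0=H\theta$, we obtain from \eqref{largeN} that
$$\xi_m\ge\Big(\frac\eps{64H}\Big)^mB^{m/2}\,4^{-m}\ge1.$$

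The last gap has length at most $V$. The terminal coordinate of the last package has cap $\bar\gamma=\xi_m/(1+2V)$, so its final value is at least $\bar\gamma(1+V)$. Therefore
$$f(x_N)\ge\bar\gamma^2\Big(V+\frac12\Big)=\frac{\xi_m^2}{2(1+2V)}\ge\frac1{10N^{1+3\alpha}}.$$
With \eqref{D0}, this gives $\mu f(x_N)/D_0\ge(240\kappa N^{1+3\alpha}\log_2N)^{-1}\ge N^{-1-4\alpha}$ for large $N$. Finally, $4\alpha\le\exp(-\frac\eps{20}\sqrt{\ln\ln N})$ for large $N$. All the requirements on $N$ depend only on $\kappa$.
\end{proof}

Theorems \ref{upper} and \ref{lower} together give the optimal rate.

\begin{corollary}\label{exact}
For each fixed $\kappa\in(1,\infty)$, as $N\to\infty$,
$$\mathcal E_N(\kappa)=N^{-1-\exp(-\Theta(\sqrt{\ln\ln N}))},$$
where the implied constants depend only on $\kappa$.
\end{corollary}

Thus, for every $\eta\in(0,1)$, the best improvement over \eqref{base} by a first-order rule is eventually larger than $\exp((\ln N)^{1-\eta})$ and smaller than $N^\eta$. For $\kappa=1$, the silver schedule gives a polynomial improvement.

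\subsection{No acceleration for the sparse regularizer}
We now take $\omega(x)=\lambda\|x\|_1+\frac12\|x\|^2$ and $f(x)=\frac12\dist^2(Ax,Q)$ with $Q=\{y:y\le b\}$. Then $\mu=1$, $L=\|A\|^2$, and \eqref{LB} becomes
\begin{equation}\label{LB1}
x_{k+1}^*=x_k^*-t_kA^T(Ax_k-b)_+,\qquad x_{k+1}=\mathcal S_\lambda(x_{k+1}^*),\qquad x_0=x_0^*=0.
\end{equation}
If $Ax\le b$ is feasible, then $\bar f=0$ and $D_0=\omega(\bar x)$, where $\bar x$ solves \eqref{bilevel}.

Our problem is a sum of small ones. A \emph{chain} has coefficients $a_1,\dots,a_n\in(0,1]$ and rational thresholds $\lambda_1,\dots,\lambda_n>0$. With the constant $u_0=1$, define for $u\in\RR^n$
$$r_j=(a_ju_{j-1}-u_j)_+,\qquad F(u)=\frac12\sum_{j=1}^nr_j^2,\qquad\Omega(u)=\sum_{j=1}^n\Big(\lambda_j|u_j|+\frac12u_j^2\Big).$$
The point $\hat u_j=a_1\cdots a_j$ has $F(\hat u)=0$. We call $\Omega(\hat u)$ the \emph{cost} of the chain. The iteration \eqref{LB} for $(F,\Omega)$ starts from $u=z=0$, and a step of size $t$ is
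\begin{equation}\label{chain}
z_j\leftarrow z_j+t(r_j-a_{j+1}r_{j+1}),\qquad u_j\leftarrow\mathcal S_{\lambda_j}(z_j)\qquad(1\le j\le n),
\end{equation}
where $a_{n+1}r_{n+1}=0$.

\begin{lemma}\label{sum}
Let finitely many chains be given, each with a rational weight $W>0$. There are $\lambda>0$ and a feasible system $Ax\le b$ with $\|A\|\le2$ such that $\omega(\bar x)$ is at most the weighted sum of the costs. Moreover, for every step-size sequence and every $k$, the value $f(x_k)$ in \eqref{LB1} is the weighted sum of the values $F(u)$ after $k$ steps of \eqref{chain}.
\end{lemma}
\begin{proof}
Choose $\lambda$ so that $n_j=W\lambda_j^2/\lambda^2$ is an integer for every variable of every chain. Give each variable its own $n_j$ coordinates, and let $v_j$ be the unit vector with entries $n_j^{-1/2}$ on them. For each chain, impose
$$\sqrt W a_1-\langle v_1,x\rangle\le0,\qquad\langle a_jv_{j-1}-v_j,x\rangle\le0\quad(j\ge2).$$
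The vectors $v_j$ are orthonormal and $a_j\le1$, so $\|A\|\le2$.

Consider $x=\sum\sqrt Wu_jv_j$, summed over all chains and variables. Its entries are $(\lambda/\lambda_j)u_j$. Hence $f(x)=\sum WF(u)$, $\omega(x)=\sum W\Omega(u)$ and $\nabla f(x)=\sum\sqrt W\,\partial_jF(u)\,v_j$. Also $\mathcal S_\lambda((\lambda/\lambda_j)z_j)=(\lambda/\lambda_j)\mathcal S_{\lambda_j}(z_j)$. So this correspondence maps \eqref{chain} to \eqref{LB1}. Taking $u=\hat u$ in every chain gives feasibility and the bound on $\omega(\bar x)$.
\end{proof}

We use one chain for each approximate description of the checkpoints. Fix an integer $K\ge1$. A \emph{letter} is a triple of integers $(p,d,l)$ with $p\ge2$, $d\ge1$ and $1\le l\le8\cdot4^d$. A \emph{word} of $m\ge0$ letters defines a chain with $m+1$ variables as follows. Put $\xi_0=1$ and
\begin{gather*}
a_j=2^{-1-p_j-d_j},\qquad\xi_j=4^{p_j-1}a_j\xi_{j-1},\qquad\lambda_j=l_j\xi_j\qquad(1\le j\le m),\\
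a_{m+1}=\frac1{2K},\qquad\lambda_{m+1}=K\xi_m.
\end{gather*}
Its weight is $W=\prod_{j\le m}2^{-p_j-4d_j-2}$. The weights of all one-letter words add up to $1/3$, so the weights of all words add up to $3/2$.

Each of these chains has cost at most one. Indeed, $\hat u_j\le2^{-j}$, and $\xi_j\hat u_j=\prod_{i\le j}4^{-2-d_i}$ for $j\le m$. The latter identity gives $\lambda_j\hat u_j\le\frac12\,64^{1-j}$ for $1\le j\le m+1$.

\begin{lemma}\label{word}
For a threshold $\theta\ge16$, let a step-size sequence have checkpoints of sizes $T_1,\dots,T_m$, and suppose that $S_{m+1}\le K^2$. There is a word of $m$ letters, with $4^{p_j+d_j}\le4(S_j+T_j)$, whose chain ends at a point $u$ satisfying
\begin{equation}\label{gain}
W F(u)\ge\frac1{32K^2}\prod_{j=1}^m\frac{2^{-21}\sqrt{T_j}}{(1+S_j/T_j)^3}.
\end{equation}
\end{lemma}
\begin{proof}
Define $p_j$ by $4^{p_j}\le T_j<4^{p_j+1}$, and let $d_j\ge1$ be the least integer with $S_j+T_j\le4^{p_j+d_j}$. Then $4^{p_j+d_j}\le4(S_j+T_j)$. We choose $l_1,l_2,\dots$ in turn so that, at the start of the $j$th gap,
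\begin{equation}\label{inv}
\xi_{j-1}\le u_{j-1}\le2\xi_{j-1},\qquad z_i=0\ \ (i\ge j),\qquad r_i=0\ \ (i<j),\qquad a_{j-1}u_{j-2}\le\tfrac12\xi_{j-1}.
\end{equation}
The last condition is omitted for $j=1$, and the others hold initially.

Assume \eqref{inv} for some $j\le m$. First run the $j$th gap and checkpoint with $\lambda_j=\infty$, so that $u_j$ stays zero. As long as $u_{j-1}\ge\xi_{j-1}/2$, the only nonzero residual is $r_j=a_ju_{j-1}$. A step of size $t$ then adds $ta_ju_{j-1}$ to $z_j$. If $j\ge2$, it also multiplies $u_{j-1}$ by $1-ta_j^2$. Since $a_j^2(S_j+T_j)\le1/4$, we have $\frac34\xi_{j-1}\le u_{j-1}\le2\xi_{j-1}$ throughout.

Let $Z$ be the value of $z_j$ after the checkpoint. The checkpoint contributes at least $\frac12\,4^{p_j}a_j\xi_{j-1}=2\xi_j$ to it, and
$$Z\le2\cdot4^{p_j+d_j}a_j\xi_{j-1}=8\cdot4^{d_j}\xi_j.$$
So $l_j=\lfloor Z/\xi_j\rfloor-1$ is admissible. With $\lambda_j=l_j\xi_j$, we have $0\le z_j\le Z-2\xi_j<\lambda_j$ before the checkpoint. The computation above therefore remains valid, and the checkpoint produces $u_j=Z-\lambda_j\in[\xi_j,2\xi_j)$. Moreover, $a_ju_{j-1}\le2a_j\xi_{j-1}=8\cdot4^{-p_j}\xi_j\le\xi_j/2$. This proves \eqref{inv} for $j+1$.

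The same computation applies to the last gap, because $a_{m+1}^2S_{m+1}\le1/4$ and $z_{m+1}\le2a_{m+1}\xi_mK^2=\lambda_{m+1}$. At the end, $u_{m+1}=0$ and $u_m\ge\xi_m/2$, so $F(u)\ge\xi_m^2/(32K^2)$. Finally,
$$W\xi_m^2=\prod_{j=1}^m2^{p_j-6d_j-8},\qquad2^{p_j}\ge\tfrac12\sqrt{T_j},\qquad4^{d_j}\le16(1+S_j/T_j),$$
which gives \eqref{gain}.
\end{proof}

\begin{theorem}[One problem for all step-sizes]\label{sparse}
There is an absolute constant $c>0$ with the following property. For every $N\ge1$ and $\lambda>0$, there is a feasible finite system $Ax\le b$ such that, for all $t_0,\dots,t_{N-1}\ge0$, the iterates \eqref{LB1} satisfy
$$\min_{0\le k\le N}f(x_k)\ge c\,\frac{\|A\|^2\,\omega(\bar x)}N>0.$$
\end{theorem}
\begin{proof}
Multiplying $b$ and $\lambda$ by the same positive number scales both sides equally, so one value of $\lambda$ suffices. Let $K=\lceil2^{65}\sqrt N\rceil$. Apply Lemma \ref{sum} to the following finite family:
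\begin{itemize}
\item the chains of all words with at most $N$ letters, each letter satisfying $4^{p+d}\le8(N+1)^3$, with their weights $W$;
\item one extra chain with $N+1$ variables, $a_j=\lambda_j=1$, and weight $1/(N+1)$.
\end{itemize}
The extra chain has cost $\frac32(N+1)$, so $\|A\|^2\omega(\bar x)\le12$. We show that $f(x_N)\ge1/(32K^2)$ for every sequence. The same bound then holds for each $x_k$, as we may replace $t_k,\dots,t_{N-1}$ by zeros. Since $K^2\le2^{132}N$, the theorem follows with $c=2^{-141}$.

Suppose first that $\sum_kt_k\ge2(N+1)^3$, and consider the extra chain. Each step reaches at most one new variable, so $u_{N+1}=0$ at every iterate. Telescoping gives
\begin{equation}\label{tele}
\sum_jr_j\ge\max_{0\le i\le N}u_i\ge1.
\end{equation}
Let $y_j$ be the sum of $t_kr_j$ over all steps. At the end, $z_j=y_j-y_{j+1}$ with $y_{N+2}=0$. Hence
$$2(N+1)^3\le\sum_jy_j=\sum_jjz_j\le(N+1)^2\max_jz_j.$$
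So some $u_j$ is at least $N+1$. By \eqref{tele} and the Cauchy--Schwarz inequality, $F(u)\ge(N+1)/2$, and thus $f(x_N)\ge1/2$.

Now suppose that $\sum_kt_k<2(N+1)^3$. Let $q\ge128$ be the least integer such that
$$m(2^q)=0\qquad\mbox{or}\qquad\Sigma(2^q)\le q^2\,2^q\,m(2^q),$$
and put $\theta=2^q$ and $m=m(\theta)$. For $128\le i<q$,
$$\Sigma(2^{i+1})\le\Sigma(2^i)+2^{i+1}m(2^i)\le(1+2/i^2)\,\Sigma(2^i).$$
It follows that $\Sigma(\theta)\le2\Sigma(2^{128})\le2^{129}N\le K^2$. Lemma \ref{word} therefore applies, and its word belongs to our family. If $m=0$, the product in \eqref{gain} is one. Otherwise, the inequality of arithmetic and geometric means gives
$$\prod_{j=1}^m(1+S_j/T_j)\le\Big(1+\frac{\Sigma(\theta)}{m\theta}\Big)^m\le(1+q^2)^m.$$
Since $2^{q/2-21}\ge(1+q^2)^3$ for $q\ge128$, the product in \eqref{gain} is again at least one. Hence $f(x_N)\ge1/(32K^2)$.
\end{proof}

The theorem applies to the exact step-size of \cite{ddz}, which need not be short. Its defining equation $\langle\nabla f(x_k),x_k-x_{k+1}\rangle=\|\nabla f(x_k)\|^2/L$ forces $t_k\ge\mu/L$ when the gradient is nonzero. (Theorem 3.1 of \cite{ddz} states the opposite inequality; we do not use it.)

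The use of inequalities is essential. For a consistent system $Ax=b$, LBreI is gradient descent on $d(y)=\omega^*(A^Ty)-\langle b,y\rangle$ \cite{yin2010}, with $f(x_k)=\frac12\|\nabla d(y_k)\|^2$ and $\omega(\bar x)=d(0)-\min d$. The gradient-norm schedule of \cite{gsw} then attains the silver rate.

\section{Conclusion}
For the sparse regularizer and linear inequality constraints, no choice of nonnegative step-sizes improves the dimension-free rate $1/N$ of LBreI by more than a constant factor. For smooth regularizers with a fixed condition number $\kappa>1$, deterministic first-order rules do improve it, and their optimal worst-case rate is $N^{-1-\exp(-\Theta(\sqrt{\ln\ln N}))}$.

These results concern the inner objective. The constants are very large, and we make no claim of practical speed for Algorithm \ref{alg}. The regularizer in Theorem \ref{lower} is built against the rule. It remains open whether randomization, line searches, or advance knowledge of a smooth regularizer can restore a polynomial improvement.

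\end{document}
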